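\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Bayesian predictive densities for linear regression models:
domination under every $\alpha$-divergence loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study predictive densities for the normal linear model with unknown
variance under $\alpha$-divergence loss, $-1\le\alpha\le1$. Maruyama and
Strawderman (2012) proposed a class of hierarchical priors and proved that some
of the resulting Bayes densities dominate the best equivariant density when
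$\alpha=1$. They left the case $\alpha<1$ open. We prove that their class
contains dominating densities for every $\alpha$, every design, every dimension
and every positive number of residual degrees of freedom. The tuning constants
can be chosen independently of $\alpha$. For large samples we find the sharp
threshold for domination. It is the same for all $\alpha$, and at $\alpha=1$ it
can be twice the known bound. We also identify a subclass that is admissible
for each $\alpha$. For large samples, under a condition on the design, this
gives explicit admissible densities that dominate the best equivariant one.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $y$ and $\tilde y$ be independent, with
\begin{equation}\label{model}
y\sim N_n(X\beta,\sigma^2I_n),\qquad
\tilde y\sim N_m(\tilde X\beta,\sigma^2I_m).
\end{equation}
The known matrices $X$ and $\tilde X$ have $k$ columns and have ranks $k<n$ and
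$l=\min(k,m)$. The parameter $\psi=(\beta,\sigma^2)$ is unknown. Having seen
$y$, we estimate the density $p(\tilde y|\psi)$ by $\hat p(\tilde y|y)$ and
incur the $\alpha$-divergence loss
\begin{equation}\label{loss}
D_\alpha(\hat p,\psi)=\int f_\alpha\left(
\frac{\hat p(\tilde y|y)}{p(\tilde y|\psi)}\right)p(\tilde y|\psi)\,d\tilde y,
\end{equation}
where
\[
f_\alpha(z)=
\begin{cases}
\frac{4}{1-\alpha^2}(1-z^{(1+\alpha)/2}) & |\alpha|<1\\
z\log z & \alpha=1\\
-\log z & \alpha=-1.
\end{cases}
\]
The risk $R_\alpha(\hat p,\psi)$ is the expectation of \eqref{loss} over $y$.
Kullback--Leibler (KL) loss is the case $\alpha=-1$. By Corcuera and
Giummol\`e (1999), the generalized Bayes density for a prior $\pi$ is
proportional to
\begin{equation}\label{bayes}
\begin{cases}
\left\{\int p(\tilde y|\psi)^{(1-\alpha)/2}\pi(\psi|y)\,d\psi\right\}^{2/(1-\alpha)}
& \alpha<1\\
\exp\int\log p(\tilde y|\psi)\,\pi(\psi|y)\,d\psi & \alpha=1.
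\end{cases}
\end{equation}
The benchmark is the best equivariant density $\hat p_{U,\alpha}$, which comes
from the right invariant prior $\sigma^{-2}d\beta\,d\sigma^2$. It is minimax;
see Liang and Barron (2004) for KL loss and Kiefer (1957) for the general
invariance principle. Any density that dominates it is therefore minimax too.

For known variance and $k\ge3$, Komaki (2001) and George, Liang and Xu (2006)
improved on the benchmark under KL loss. Maruyama, Matsuda and Ohnishi (2019)
did so for $|\alpha|<1$, under a bound on the ratio of the two variances.

For unknown variance, the published domination results that we know of concern
only $\alpha=\pm1$. Under KL loss, Kato (2009) proved domination by a harmonic
prior for $k\ge3$ and replicated designs, that is,
\begin{equation}\label{replicated}
m\ge k,\qquad X=(\tilde X',\dots,\tilde X')'.
\end{equation}
Fourdrinier, Marchand and Strawderman (2019) carried this over to scale
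mixtures of normals. In low dimensions Komaki (2006, 2007) obtained asymptotic
improvements. Boisbunon and Maruyama (2014) enlarged Kato's class and gave an
exact low-dimensional result; Theorem 3.1 of their arXiv version covers two
replicates in dimension at most four.

For $\alpha=1$, Maruyama and Strawderman (2012), cited below as MS, found
dominating generalized Bayes densities for all $(n,k,m)$ and all designs.
Maruyama (2026) revisited the variance estimator that appears in them.
Problem 2-2 of MS asks whether $\hat p_{U,\alpha}$ is still inadmissible for
$-1\le\alpha<1$ when $k=1,2$, and, if so, for a Bayesian improvement. MS
suggested their hierarchical priors as candidates.

We show that these priors do solve the problem. There are three main results.
\begin{description}
\item[Domination.] For every $\alpha\in[-1,1]$ and every model \eqref{model},
a subclass of the MS priors gives risk strictly below that of
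$\hat p_{U,\alpha}$ at every $\psi$ (Theorem \ref{thm:main}).
\item[Sharp range.] For large $n$, domination switches off at an explicit
threshold that does not depend on $\alpha$ (Theorem \ref{thm:sharp}).
\item[Admissibility.] One value of the prior exponent always gives an
admissible density (Theorem \ref{thm:adm}). For large $n$ it is in the
domination range for a class of designs that includes \eqref{replicated}
(Corollary \ref{cor}).
\end{description}

Section \ref{sec:canonical} recalls the canonical form. Section
\ref{sec:density} describes the priors and represents the risk difference,
first for $\alpha<1$ and then for $\alpha=1$. Section \ref{sec:main} states the
main results, and Section \ref{sec:cr} lists what remains open. The longer
proofs are in the Appendix.

\section{A canonical form}\label{sec:canonical}

We use the canonical form of MS. Take a singular value decomposition
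$\tilde X(X'X)^{-1/2}=QD^{1/2}P_1'$, where $Q'Q=I_l$,
$D=\diag(d_1,\dots,d_l)$ is positive definite, and $(P_1,P_2)$ is a $k\times k$
orthogonal matrix. Let $\hat\beta$ be the least squares estimator, let $S$ be
the residual sum of squares, and put
\[
V=D^{1/2}P_1'(X'X)^{1/2}\hat\beta,\qquad V_*=P_2'(X'X)^{1/2}\hat\beta .
\]
With $\eta=\sigma^{-2}$ and $N=n-k$, we have independent variables
\begin{equation}\label{canonical}
\begin{gathered}
V\sim N_l(\theta,\eta^{-1}D),\qquad V_*\sim N_{k-l}(\mu,\eta^{-1}I),\qquad
\eta S\sim\chi^2_N,\\
\tilde y\sim N_m(Q\theta,\eta^{-1}I_m).
\end{gathered}
\end{equation}
Terms involving $V_*$ or $\mu$ are omitted when $l=k$. Since the loss is convex
in $\hat p$, it is enough to consider procedures based on the sufficient
statistic. From now on $y=(v,v_*,s)$ and $\psi=(\theta,\mu,\eta)$. Under
\eqref{replicated} we have $l=k$ and $D=(m/n)I_k$.

\section{A class of generalized Bayes predictive densities and their risks}
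\label{sec:density}

Put $\omega=(1-\alpha)/2$, $G=D^{-1}+\omega I_l$ and $b=(N+\omega m)/2-1$. The
MS prior is
\begin{equation}\label{prior}
\begin{split}
\theta|\eta,\lambda&\sim N_l\left(0,\eta^{-1}G^{-1}(C/\lambda-I)\right),\\
\mu|\eta,\lambda&\sim N_{k-l}\left(0,\eta^{-1}(\gamma/\lambda-1)I\right),\\
\pi(\eta,\lambda)&=\eta^a\lambda^a(1-\lambda)^b,\qquad \eta>0,\quad 0<\lambda<1,
\end{split}
\end{equation}
where $C=\diag(c_1,\dots,c_l)$, $c_i\ge1$, $\gamma\ge1$ and $a>-k/2-1$. We write
$\hat p_\alpha$ for its generalized Bayes density under $D_\alpha$. The exponent
$a$ is conveniently replaced by either of the positive numbers
\[
\rho=k/2+a+1,\qquad \nu=2\rho/N .
\]
The design and $C$ enter our conditions through
\[
\delta_i=\frac{d_i}{c_i},\qquad \Delta=\sum_{i=1}^l\delta_i,\qquad
t_i=\frac{N\delta_i}{m},\qquad t=\sum_{i=1}^lt_i,
\]
and the maxima $\delta_{\max}$ and $t_{\max}$. We set $\delta_i=t_i=0$ for
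$l<i\le k$.

We shall express the risk difference as an expectation under the law
\begin{equation}\label{law}
\xi\sim\frac{\xi_\psi+N_k\left(0,\diag(C^{-1},\gamma^{-1}I)\right)}
{(\chi^2_{N+\omega m})^{1/2}},\qquad
\xi_\psi=\eta^{1/2}\begin{pmatrix}C^{-1/2}G^{1/2}\theta\\
\gamma^{-1/2}\mu\end{pmatrix},
\end{equation}
in which the numerator and denominator are independent. This expectation is
written $E_\psi$.

\subsection{Case i: $\alpha\in[-1,1)$}

Let $M=N/(2\omega)\ge1/2$, $\kappa=\rho/\omega=\nu M$ and
$\Sigma=\omega^{-1}I+QDQ'$. Define
\begin{gather*}
e=\Sigma^{-1/2}(\tilde y-Qv),\qquad U=s+\|e\|^2,\qquad u=U^{-1/2}e,\\
\tilde v=v+\omega G^{-1}Q'(\tilde y-Qv),\qquad
T=\log(U/s)=-\log(1-\|u\|^2),\\
\xi=U^{-1/2}\begin{pmatrix}C^{-1/2}G^{1/2}\tilde v\\ \gamma^{-1/2}v_*\end{pmatrix},
\qquad
\xi^{(0)}=s^{-1/2}\begin{pmatrix}C^{-1/2}G^{1/2}v\\ \gamma^{-1/2}v_*\end{pmatrix}.
\end{gather*}
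Let $\Lambda$ be the $k\times m$ matrix obtained by adding $k-l$ zero rows to
$\omega C^{-1/2}G^{-1/2}Q'\Sigma^{1/2}$. Then
\begin{equation}\label{step}
\xi=e^{-T/2}\xi^{(0)}+\Lambda u,\qquad
\Lambda\Lambda'=\omega\diag(\delta_1,\dots,\delta_k).
\end{equation}
Completing the square shows that $p(y|\psi)p(\tilde y|\psi)^\omega$ is a
constant multiple of
\begin{equation}\label{square}
s^{N/2-1}\eta^{b+1+k/2}\exp\left[-\frac\eta2\left\{U+
(\tilde v-\theta)'G(\tilde v-\theta)+\|v_*-\mu\|^2\right\}\right].
\end{equation}
Multiplying by \eqref{prior} and integrating out $\theta$ and $\mu$ leaves a
multiple of
\begin{equation}\label{joint}
s^{N/2-1}\eta^{b+\rho}\lambda^{\rho-1}(1-\lambda)^b
\exp\left\{-\eta U(1+\lambda\|\xi\|^2)/2\right\}.
\end{equation}
As in Maruyama and Strawderman (2005), change variables to
\begin{equation}\label{pivots}
B=\frac{\lambda(1+\|\xi\|^2)}{1+\lambda\|\xi\|^2},\qquad
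\Gamma=\eta U(1+\lambda\|\xi\|^2).
\end{equation}
Under \eqref{joint} these are independent $\mathrm{Beta}(\rho,b+1)$ and
$\chi^2_{2(b+1+\rho)}$ variables, and the total mass is a multiple of
$s^{N/2-1}U^{-b-1}\{U(1+\|\xi\|^2)\}^{-\rho}$. With \eqref{bayes} we recover
Theorem 3.1 of MS in the form
\begin{equation}\label{densities}
\hat p_{U,\alpha}=\mathrm{const}\cdot s^MU^{-M-m/2},\qquad
\hat p_\alpha\propto\hat p_{U,\alpha}\,\{U(1+\|\xi\|^2)\}^{-\kappa}.
\end{equation}

Under $\hat p_{U,\alpha}(\cdot|y)$, the vector $u$ has density
$f(u)\propto(1-\|u\|^2)^{M-1}$ on the unit ball of $\mathbb R^m$. Let $u_1,u_2$
be independent with density $f$, and write $E_1,E_2$ for the expectations over
them. Put
\[
T_i=-\log(1-\|u_i\|^2),\qquad h_i=\Lambda u_i,\qquad x=T_2-T_1,\qquad
\tau=\frac{m}{M(2M+m)}.
\]
With $\varphi(z)=\log(1+\|z\|^2)$, define for fixed $\xi\in\mathbb R^k$
\begin{equation}\label{L}
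L=x+\varphi\left(e^{-x/2}(\xi-h_1)+h_2\right)-\varphi(\xi),\qquad
r=\frac1{E_2[e^{-\kappa L}]},
\end{equation}
and
\begin{equation}\label{Psi}
\Psi(\xi)=\frac1{\kappa\tau}E_1\left[\frac{r^{1-\omega}-1}{1-\omega}\right].
\end{equation}
When $\omega=1$, the fraction in brackets means $\log r$.

\begin{thm}\label{thm:risk1}
For $-1\le\alpha<1$ there is a constant $A_\alpha>0$, free of $\psi$, such that
\begin{equation}\label{riskdiff}
R_\alpha(\hat p_{U,\alpha},\psi)-R_\alpha(\hat p_\alpha,\psi)
=\frac{A_\alpha\nu m}{N+\omega m}\,E_\psi[\Psi(\xi)].
\end{equation}
\end{thm}
\begin{proof}
See Appendix \ref{app:risk1}.
\end{proof}

A representation through two independent copies of the prediction error was
used for known variance by Maruyama, Matsuda and Ohnishi (2019). Here the error
changes the scale as well as the location, through $x$. The change of scale is
what makes improvement possible when $k=1,2$.

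\subsection{Case ii: $\alpha=1$}

Now $\omega=0$. We set $M=\infty$, $U=s$, $T=0$ and $\xi=\xi^{(0)}$, so that
\eqref{joint} and \eqref{pivots} describe the ordinary posterior and
\eqref{law} is the sampling law of $\xi$. Let $\tilde w=1/(1+\nu+\|\xi\|^2)$. By
Theorem 3.2 of MS, $\hat p_1$ is the $N_m(Q\hat\theta,\hat\sigma^2I)$ density
with
\begin{equation}\label{plugin}
\hat\theta=\frac{E[\eta\theta|y]}{E[\eta|y]}=(I-\nu\tilde wC^{-1})v,\qquad
\hat\sigma^2=\frac1{E[\eta|y]}=(1-\nu\tilde w)\frac sN .
\end{equation}
Setting $\nu=0$ on the right-hand sides gives $\hat p_{U,1}$. The next result is
the risk calculation of MS, stopped before any inequality is applied.

\begin{thm}\label{thm:risk2}
For $\alpha=1$, identity \eqref{riskdiff} holds with $A_1=1$ and
\begin{equation}\label{Psi1}
\begin{split}
\Psi(\xi)={}&t\tilde w+\frac{\rho}{\nu^2}\{\nu\tilde w+\log(1-\nu\tilde w)\}\\
&+\tilde w^2\Big\{\|\xi\|^2-(\rho+2-\nu+2\nu\tilde w\|\xi\|^2)
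\sum_it_i\xi_i^2\Big\}.
\end{split}
\end{equation}
\end{thm}
\begin{proof}
See Appendix \ref{app:risk2}.
\end{proof}

\subsection{An approximation common to both cases}

From here on $w=1/(1+\|\xi\|^2)$. Define
\begin{equation}\label{Psi0}
\Psi_0(\xi)=tw-\frac\rho2w^2+w^2\Big\{\|\xi\|^2-(\rho+2)\sum_it_i\xi_i^2\Big\}.
\end{equation}

\begin{proposition}\label{prop}
For each $K\ge1$ there are positive constants $\epsilon_K$ and $B_K$, depending
only on $K$, with the following property. If $t\le K$, $0<\rho\le Kt$ and
$\Delta+M^{-1/2}\le\epsilon_K$, then for every $\xi\in\mathbb R^k$
\[
|\Psi(\xi)-\Psi_0(\xi)|\le B_K(\Delta+M^{-1/2})\,w\,(1-w+t).
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:prop}.
\end{proof}

The function $\Psi_0$ plays the role of the asymptotic KL risk differences of
Komaki (2006, 2007). The error bound is uniform in $\alpha$, since $M\ge N/2$. It
also carries the factor $w$, so it decays as $\|\xi\|\to\infty$. This lets us
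prove domination on the whole parameter space at a fixed sample size.

\section{Improved minimax predictive densities under $D_\alpha$}\label{sec:main}

Theorem 4.1 of MS states that $\hat p_1$ dominates $\hat p_{U,1}$ when
$0<\nu\le\min(\nu_1,\nu_2,\nu_3)$, where
\begin{gather*}
\nu_1=\frac{4(\Delta-2\delta_{\max}+m/N)}{2(N+2)\delta_{\max}+m},\qquad
\nu_2=\frac{4(\Delta-\delta_{\max})+2m/N}{(N-2)\delta_{\max}+m},\qquad
\nu_3=\frac{4\Delta}m .
\end{gather*}
Our main theorem gives domination for the whole family of losses. We say that
$\hat p_\alpha$ \emph{strictly dominates} $\hat p_{U,\alpha}$ if its $D_\alpha$
risk is smaller at every $\psi$.

\begin{thm}\label{thm:main}
Let $n>k\ge1$, $m\ge1$, the design matrices and $\gamma\ge1$ be arbitrary.
\begin{enumerate}
\item[(i)] For $-1\le\alpha<1$, $\hat p_\alpha$ strictly dominates
$\hat p_{U,\alpha}$ if
\begin{equation}\label{explicit}
\delta_{\max}\le10^{-3},\qquad \Delta\le\frac m{125(N+60)},\qquad
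0<\nu\le\frac{(1-\alpha)\Delta}{60m}.
\end{equation}
\item[(ii)] There is an absolute constant $c_0>0$ such that, if
\begin{equation}\label{uniform}
\Delta\le c_0\min(1,m/N),\qquad 0<\nu\le c_0\Delta/m,
\end{equation}
then $\hat p_\alpha$ strictly dominates $\hat p_{U,\alpha}$ for every
$\alpha\in[-1,1]$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Any $C$ satisfies the conditions on $\delta_{\max}$ and $\Delta$ after
multiplication by a large enough scalar. Thus the design and the ratios
$c_i/c_j$ are unrestricted, and $\hat p_{U,\alpha}$ is always dominated by a
generalized Bayes density of the form \eqref{densities} or \eqref{plugin}. The
cases $k=1,2$ answer Problem 2-2 of MS.

The numbers in \eqref{explicit} are conservative, since they have to cover
$N=1$. For large samples the true boundary is
\[
\rho_*=\min\left\{2t,\ \frac{1+t}{t_{\max}}-2\right\}.
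\]

\begin{thm}\label{thm:sharp}
For $K\ge1$ and $0<\epsilon<1$ there is $N_0=N_0(K,\epsilon)$ such that the
following statements hold for every $\alpha\in[-1,1]$ and $\gamma\ge1$.
\begin{enumerate}
\item[(i)] If $N\ge N_0m$, $t\le K$ and $0<\rho\le\rho_*-\epsilon$, then
$\hat p_\alpha$ strictly dominates $\hat p_{U,\alpha}$.
\item[(ii)] If $N\ge N_0\max(k,m)$, $1/K\le t\le K$, $0<\rho\le K$ and
$\rho\ge\rho_*+\epsilon$, then
$R_\alpha(\hat p_\alpha,\psi)>R_\alpha(\hat p_{U,\alpha},\psi)$ for some $\psi$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

\begin{remark}
In terms of $\nu$, the threshold is
\[
\nu_*=\frac{2\rho_*}N
=\min\left\{\nu_3,\ \left(1+\frac2N+\frac1{2t_{\max}}\right)\nu_1\right\}.
\]
In the regime of Theorem \ref{thm:sharp}, therefore, $\nu_3$ cannot be
improved, $\nu_2$ is not needed, and $\nu_1$ can be enlarged. For example, if
$t_1=\dots=t_l=1/2$, then $N\nu_*=2l$, whereas
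$N\min(\nu_1,\nu_2,\nu_3)\to l$. So the range is doubled even at $\alpha=1$.
\end{remark}

We next ask whether the improved densities can themselves be improved. Brown,
George and Xu (2008) studied admissibility under KL loss with known variance.
Maruyama and Strawderman (2021, 2023) proved admissibility of estimators of the
mean with unknown variance, using related priors. Like these authors we use the
method of Blyth (1951), with logarithmic cutoffs as in Brown and Hwang (1982).

\begin{thm}\label{thm:adm}
Let $a=-1$, so that $\rho=k/2$. For every $\alpha\in[-1,1]$, every model
\eqref{model}, and all $c_i\ge1$ and $\gamma\ge1$, the density $\hat p_\alpha$
is admissible under $D_\alpha$ among all predictive densities.
\end{thm}
\begin{proof}
See Appendix \ref{app:adm}.
\end{proof}

\begin{corollary}\label{cor}
Let $a=-1$, $c_i=\max(1,2Nd_i/m)$ and $0<\epsilon<1$. Suppose that
$N\ge N_0(k,\epsilon)\,m$ and
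\begin{equation}\label{design}
\sum_{i=1}^l\min\left(\frac{Nd_i}m,\frac12\right)\ge\frac k4+\epsilon .
\end{equation}
Then, for every $\alpha\in[-1,1]$, $\hat p_\alpha$ is admissible and strictly
dominates $\hat p_{U,\alpha}$.
\end{corollary}
\begin{proof}
The left side of \eqref{design} is $t$, which is at most $k$. Since
$t_{\max}\le1/2$, we have $\rho_*=2t\ge k/2+2\epsilon$. Apply Theorems
\ref{thm:sharp}(i) and \ref{thm:adm}.
\end{proof}

For the design \eqref{replicated} with at least two replicates, the left side
of \eqref{design} equals $k/2$. The corollary then applies in every dimension
$k\ge1$ once the number of replicates exceeds a bound depending only on $k$.

\section{Concluding remarks}\label{sec:cr}

With unknown variance, the best equivariant predictive density is inadmissible
for all $\alpha\in[-1,1]$, all designs and all dimensions, and the priors
\eqref{prior} always supply a Bayesian improvement. In large samples the range
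of improving priors does not depend on the loss.

The results have some limits. We have not computed $c_0$ or $N_0$. At $\alpha=1$
and small $N$, the explicit range of MS is not contained in ours. Admissibility
and domination are obtained together only under the assumptions of Corollary
\ref{cor}. Although $(a,C,\gamma)$ can be chosen free of $\alpha$, the prior
\eqref{prior} still involves $\alpha$ through $G$ and $b$, so we do not obtain
the single prior for all losses sought by Boisbunon and Maruyama (2014).
Problem 1 of MS, on the harmonic prior, is not treated here.

\appendix
\section{Appendix}

We use two elementary facts repeatedly:
\begin{equation}\label{facts}
\|\nabla\varphi\|\le1,\qquad
x+\varphi(e^{-x/2}z)-\varphi(z)\ \text{ lies between $0$ and $x$}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:risk1}}\label{app:risk1}

By \eqref{densities}, the ratio $\hat p_\alpha/\hat p_{U,\alpha}$ equals
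$\exp[-\kappa\{T+\varphi(\xi)-\varphi(\xi^{(0)})\}]$ divided by its mean under
$u\sim f$, with $\xi^{(0)}$ held fixed. By \eqref{step} and \eqref{facts}, the
quantity in braces lies in $[-\|\Lambda\|,T+\|\Lambda\|]$. Hence, for a constant
$c$ that does not depend on $(y,\tilde y)$,
\begin{equation}\label{ratio}
c^{-1}e^{-\kappa T}\le\hat p_\alpha/\hat p_{U,\alpha}\le c .
\end{equation}
This makes the expectations below finite. Write $u_1$ for the actual value of
$u$ and $u_2$ for the variable of integration in the normalizing mean.
Substituting $\xi^{(0)}=e^{T_1/2}(\xi-h_1)$ shows that
$\hat p_\alpha/\hat p_{U,\alpha}$ is the quantity $r$ in \eqref{L}. The risk
difference is therefore
\begin{equation}\label{tilted}
\frac1\omega\iint\frac{r^{1-\omega}-1}{1-\omega}\,
p(y|\psi)p(\tilde y|\psi)^\omega\hat p_{U,\alpha}^{1-\omega}\,dy\,d\tilde y .
\end{equation}

The map $(v,\tilde y)\mapsto(\tilde v,e)$ is linear and invertible. Also
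$s=U(1-\|u\|^2)$ and $ds\,de=U^{m/2}dU\,du$. Using \eqref{square},
\eqref{densities} and $N/2=\omega M$, the measure in \eqref{tilted} becomes a
constant multiple of
\[
f(u)\cdot\eta^{b+1}U^be^{-\eta U/2}\cdot
\eta^{k/2}e^{-\eta\{(\tilde v-\theta)'G(\tilde v-\theta)+\|v_*-\mu\|^2\}/2}
\,du\,dU\,d\tilde v\,dv_* .
\]
Its total mass $A_\alpha$ is free of $\psi$. After normalization, $u\sim f$ is
independent of $(U,\tilde v,v_*)$, and $\xi$ has the law \eqref{law}. Thus
\eqref{tilted} equals $(A_\alpha\kappa\tau/\omega)E_\psi[\Psi(\xi)]$. Finally,
$\kappa\tau/\omega=\nu m/(N+\omega m)$. \qed

\subsection{Proof of Theorem \ref{thm:risk2}}\label{app:risk2}

The loss of the $N_m(Q\hat\theta,\hat\sigma^2I)$ density is
\begin{equation}\label{D1}
D_1=\frac\eta2\|\hat\theta-\theta\|^2+
\frac m2\{\eta\hat\sigma^2-1-\log(\eta\hat\sigma^2)\}.
\end{equation}
Put $W=\|\xi\|^2$, $g=\nu\tilde w$ and $\bar\delta=\sum\delta_i\xi_i^2/W$. Then
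$dg/dW=-g^2/\nu$ and $V'C^{-2}V=\bar\delta WS$, and $\bar\delta$ does not depend
on $S$. Stein's identity and the chi-square identity
$E[\eta SH]=E[NH+2S\,\partial H/\partial S]$ give
\begin{align*}
E[\eta g(V-\theta)'C^{-1}V]&=E[g\Delta-2\bar\delta Wg^2/\nu],\\
E[\eta g^2V'C^{-2}V]&=E[\bar\delta Wg^2(N-2+4gW/\nu)],\\
E[\eta Sg]&=E[Ng+2Wg^2/\nu].
\end{align*}
So twice the risk difference is the expectation of
\[
2g\Delta+\frac{2mWg^2}{\nu N}
-\bar\delta Wg^2\left\{N-2+\frac{4(1+gW)}\nu\right\}+m\{g+\log(1-g)\}.
\]
This is $2\nu m/N$ times \eqref{Psi1}. \qed

\subsection{Proof of Proposition \ref{prop}}\label{app:prop}

We first record some moment bounds. Since $M\ge1/2$,
\begin{equation}\label{tau}
\frac1{4M^2}\le\tau=\frac1M-\frac1{M+m/2}\le\min\left(\frac1M,\frac m{2M^2}\right).
\end{equation}

\begin{lemma}\label{lem}
Let $\omega>0$, and let $\cK_j$ be the $j$th cumulant of $T_1$.
\begin{enumerate}
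\item[(a)] We have $\tau\le\cK_2\le(1+2/M)\tau$ and
$0<\cK_j\le j!\,\cK_2M^{2-j}/2$ for $j\ge2$. For $|\vartheta|<M$,
\[
\log Ee^{\vartheta(T_1-ET_1)}\le\frac{\cK_2\vartheta^2}{2(1-|\vartheta|/M)}.
\]
\item[(b)] We have $\|h_1\|^2\le\delta_{\max}$,
$E[h_1h_1']=(\tau/2)\diag(t_1,\dots,t_k)$, and
$E\|h_1\|^{2j}\le(2j-1)!!\,(\tau t/2)^j$ for $j\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $e^{-T_1}\sim\mathrm{Beta}(M,m/2)$, the polygamma series gives
\[
\cK_j=j!\int_M^{M+m/2}\sum_{i\ge0}(z+i)^{-j-1}dz .
\]
The cumulant bounds follow from
$z^{-2}\le2\sum_i(z+i)^{-3}\le z^{-2}+2z^{-3}$ and $z+i\ge M$. Summing the
cumulant series completes (a).

For (b), let $R^2\sim\chi^2_{2M+m}$ be independent of $u_1$. Then
$Ru_1\sim N_m(0,I)$, so $Rh_1\sim N_k(0,\Lambda\Lambda')$. Minkowski's inequality
gives $E\|Rh_1\|^{2j}\le(2j-1)!!\,(\omega\Delta)^j$, and
$ER^{2j}\ge(2M+m)^j$ with equality for $j=1$. Now use \eqref{step} and
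$\omega\delta_i/(2M+m)=\tau t_i/2$.
\end{proof}

We also need the function
\[
J_0(x)=\log(we^x+1-w)-wx .
\]
It satisfies $J_0(0)=J_0'(0)=0$, $J_0''(0)=w(1-w)$ and $|J_0'''|\le J_0''$.
Therefore
\begin{equation}\label{J0}
w(1-w)e^{-|x|}\le J_0''(x)\le w(1-w)e^{|x|}.
\end{equation}

Put $\Theta=1-w+t$. In the rest of this subsection implied constants depend
only on $K$, and $\epsilon_K\le1$ is taken small enough. The assumptions give
$\rho=O(t)$ and $\nu\le2K\Delta/m$.

Suppose first that $\alpha=1$. Then $\tilde w=w\{1+O(\nu)\}$ and
$\tilde w\|\xi\|^2\le1$. Each of the four terms of \eqref{Psi1} equals the
corresponding term of \eqref{Psi0} times $1+O(\nu)$. Each term of \eqref{Psi0}
is $O(w\Theta)$, because $w\|\xi\|^2=1-w$. This proves the claim for $\alpha=1$.

Now let $\alpha<1$. By \eqref{tau},
\begin{equation}\label{small}
\kappa\sqrt\tau\le\nu\sqrt{m/2}=O(\Delta),\qquad \kappa\tau\le\nu=O(\Delta),\qquad
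\sqrt\tau\le M^{-1/2}.
\end{equation}
Let
\[
Z=1+\sum_{i=1}^2\left(\frac{|T_i-ET_i|}{\sqrt\tau}+
\frac{\|h_i\|}{\sqrt{\tau t}}\right).
\]
By Lemma \ref{lem} and \eqref{tau}, there are absolute constants $c,c'>0$ with
$Ee^{cZ}\le c'$. We write $O_4(z)$ for a random variable whose $L^4$ norm is
$O(z)$. Since $|x|\le\sqrt\tau Z$, a fixed power of $Z$ times $e^{4|x|}$, or
times $e^{O(\Delta)Z}$, is $O_4(1)$.

\medskip\noindent
\emph{Step 1: removing the linear part of $L$.} Define the centered variables
\[
g_i=w(T_i-ET_i)+\nabla\varphi(\xi)'h_i,
\]
and put $J=L-g_2+g_1$. We have $\nabla\varphi(\xi)=2w\xi$, whose norm is
$2\sqrt{w(1-w)}$. Hence $|g_i|=O(\sqrt{\tau w})Z$, and by the symmetry of $f$
\begin{equation}\label{varg}
Eg_1^2=w^2\cK_2+2\tau w^2\sum_it_i\xi_i^2 .
\end{equation}

Let $\xi_x=e^{-x/2}\xi$ and $h=h_2-e^{-x/2}h_1$. Then $J=J_0(x)+J_1+J_2$, where
\begin{align*}
J_1&=\nabla\varphi(\xi_x)'h-\nabla\varphi(\xi)'(h_2-h_1),\\
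J_2&=\varphi(\xi_x+h)-\varphi(\xi_x)-\nabla\varphi(\xi_x)'h .
\end{align*}
From \eqref{J0},
\[
J_0(x)=w(1-w)x^2/2+O_4\left(w(1-w)\tau^{3/2}\right).
\]
The ratio $(1+\|\xi\|^2)/(1+\|\xi_x\|^2)$ lies in $[e^{-|x|},e^{|x|}]$. It
follows that
\[
|J_1|\le\|\nabla\varphi(\xi)\|(e^{2|x|}-1)(\|h_1\|+\|h_2\|)
=O_4\left(\tau\sqrt{w(1-w)t}\right).
\]
Moreover $EJ_1=0$, because $J_1$ changes sign under
$(u_1,u_2)\mapsto(-u_1,-u_2)$.

To expand $J_2$ we use three bounds. First, the third derivative of $\varphi$ at
$z$ has operator norm $O(1/(1+\|z\|^2))$. On the segment from $\xi_x$ to
$\xi_x+h$ this is $O(we^{|x|}(1+\|h\|^2))=O(we^{2|x|})$, as $\|h_i\|\le1$.
Second, $\nabla^2\varphi(\xi)=2wI-4w^2\xi\xi'$, and hence
$\nabla^2\varphi(\xi_x)-\nabla^2\varphi(\xi)=O(w|x|e^{3|x|})$. Third,
$\|h-(h_2-h_1)\|\le|x|e^{|x|/2}\|h_1\|$. Taylor's theorem now gives
\[
J_2=\tfrac12(h_2-h_1)'\nabla^2\varphi(\xi)(h_2-h_1)+O_4(wt\tau^{3/2}).
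\]
Combining these estimates with Lemma \ref{lem}, we obtain
\begin{equation}\label{EJ}
\begin{split}
J&=O_4(\tau\sqrt w\,\Theta),\\
EJ&=\tau\Big\{w(1-w)+tw-2w^2\sum_it_i\xi_i^2+O(M^{-1/2}w\Theta)\Big\}.
\end{split}
\end{equation}
In addition, \eqref{facts} gives $|J|\le2(|x|+\|h_1\|+\|h_2\|)$. By
\eqref{small}, $\kappa|J|=O(\Delta)Z$, so $e^{\kappa|J|}=O_4(1)$.

\medskip\noindent
\emph{Step 2: exponential tilting.} Let $\ell(\vartheta)=\log Ee^{-\vartheta g_1}$.
For $0\le\vartheta\le\kappa$, \eqref{small} gives
\begin{equation}\label{weights}
e^{-\vartheta g_i-\ell(\vartheta)}=1+O_4(\Delta\sqrt w),\qquad
\ell''(\vartheta)=Eg_1^2+O(\Delta\tau w).
\end{equation}
The second estimate follows from the first because $\ell''$ is the tilted
variance. Let $E_1^*$ and $E_2^*$ denote expectation with the weights in
\eqref{weights}, taking $\vartheta=(1-\omega)\kappa$ for $u_1$ and
$\vartheta=\kappa$ for $u_2$. Put $E^*=E_1^*E_2^*$. From \eqref{L},
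\begin{equation}\label{split}
\frac{\log E_1r^{1-\omega}}{1-\omega}=I_1-I_2,
\end{equation}
where
\[
I_1=\frac{\log E_1^*\left[(E_2^*e^{-\kappa J})^{-(1-\omega)}\right]}{1-\omega},
\qquad
I_2=\ell(\kappa)-\frac{\ell((1-\omega)\kappa)}{1-\omega}.
\]
For $\omega=1$ the left side of \eqref{split} means $E_1\log r$, and
$I_1=-E_1\log E_2^*e^{-\kappa J}$, $I_2=\ell(\kappa)$.

Jensen's inequality gives
$-\log E^*e^{-\kappa J}\le I_1\le\log E^*e^{\kappa J}$. Use
$|e^z-1-z|\le z^2e^{|z|}/2$, H\"older's inequality, \eqref{EJ} and
\eqref{weights} to get
\[
E^*e^{\pm\kappa J}=1\pm\kappa EJ+O(\kappa\tau\Delta w\Theta)
+O(\kappa^2\tau^2w\Theta^2).
\]
Since $\kappa EJ=O(\kappa\tau w\Theta)$ and $\kappa\tau=O(\Delta)$, it follows
that
\[
I_1=\kappa EJ+O(\kappa\tau\Delta w\Theta).
\]
Next, $\ell(0)=\ell'(0)=0$ and $\omega\kappa=\rho$, so
\[
I_2=\kappa\int_0^1\int_{(1-\omega)\kappa z}^{\kappa z}\ell''(\vartheta)\,
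d\vartheta\,dz=\frac{\kappa\rho}2\left\{Eg_1^2+O(\Delta\tau w)\right\}.
\]
The factor here is $\kappa\rho$ rather than $\kappa^2$, which is why the bound
remains valid as $\alpha\to1$.

With \eqref{varg}, \eqref{EJ} and $\rho=O(\Theta)$, we conclude that
\[
I_1-I_2=\kappa\tau\left\{\Psi_0(\xi)+O\left((\Delta+M^{-1/2})w\Theta\right)\right\}.
\]
In particular $I_1-I_2=O(\kappa\tau w\Theta)=O(\Delta)$. Then \eqref{Psi} and
\eqref{split} give $\kappa\tau\Psi(\xi)=(I_1-I_2)\{1+O(\Delta)\}$, which
completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\emph{Part (i).} Since $(r^{1-\omega}-1)/(1-\omega)\ge\log r$, Jensen's
inequality gives $\kappa\tau\Psi(\xi)\ge-\log Ee^{-\kappa L}$. By Theorem
\ref{thm:risk1} it suffices to prove
\begin{equation}\label{goal}
Ee^{-\kappa L}<1\qquad\text{for every }\xi .
\end{equation}
Put $W=\|\xi\|^2$, $q_i=\|h_i\|^2$ and $x_*=\min(x^2,1)$. Conditions
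\eqref{explicit} and Lemma \ref{lem} give
\[
q_i\le10^{-3},\qquad Eq_i=\frac{\tau t}2,\qquad
t\le\frac N{125(N+60)},\qquad \kappa\le\frac t{60}.
\]
The variable $x$ is symmetric, with $Ex^2=2\cK_2$ and
$Ex^4=12\cK_2^2+2\cK_4$. Since $x_*\ge x^2/(1+x^2)$, the Cauchy--Schwarz
inequality yields
\begin{equation}\label{xstar}
Ex_*\ge\frac{(Ex^2)^2}{Ex^2+Ex^4}\ge\frac{2\cK_2}{1+6\cK_2+12/M^2}
\ge\frac{2\tau}{1+60/N}\ge250\,\tau t .
\end{equation}
The third inequality uses $\cK_2\ge\tau$ and $6\tau+12/M^2\le30/M\le60/N$.

The four sign changes $(\pm u_1,\pm u_2)$ preserve the law of $(u_1,u_2)$ and
leave $x,q_1,q_2$ unchanged. Let $H$ be the harmonic mean of the four
corresponding values of
\[
e^L=we^x\left\{1+\|e^{-x/2}(\xi-h_1)+h_2\|^2\right\}.
\]
Because $\kappa\le1$, we have $Ee^{-\kappa L}\le EH^{-\kappa}$.

For $A,c>0$, the harmonic mean of the two numbers $A+c\|z\pm h\|^2$ is
$P-4c^2(z'h)^2/P$, where $P=A+c\|z\|^2+c\|h\|^2$. Using $P\ge c\|z\|^2$ or
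$P\ge A$, it is at least each of
\begin{gather}
A+c(\|z\|^2-3\|h\|^2),\label{hm1}\\
A+c\|h\|^2+c\|z\|^2(1-4c\|h\|^2/A).\label{hm2}
\end{gather}
We use these bounds to construct a random variable $Y\le\log H$ and a number
$\bar w\in(0,1]$ such that
\begin{equation}\label{Y}
EY\ge0.49\,\bar w\tau t,\qquad
|Y|\le\bar w\left\{\tfrac76|x|+34(q_1+q_2)\right\}.
\end{equation}

\emph{The case $W\ge1$.} Apply \eqref{hm1} to the sign of $h_2$ and then to the
sign of $h_1$. This gives
\[
H\ge we^{x-\varepsilon_2}+(1-w)e^{-\varepsilon_1},
\]
where $\varepsilon_1=-\log(1-3q_1/W)$ and $\varepsilon_2=-\log(1-3q_2)$.
Equivalently,
\[
\log H\ge wx-w\varepsilon_2-(1-w)\varepsilon_1+J_0(x+\varepsilon_1-\varepsilon_2).
\]
By \eqref{J0}, $J_0(x)\ge w(1-w)(|x|-1+e^{-|x|})$. The last factor is
$1$-Lipschitz and is at least $x_*/3$. Since $1-w=wW\ge1/2$,
\[
\log H\ge w\left(x+x_*/6-2W\varepsilon_1-2\varepsilon_2\right)
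\ge Y:=w\{x+x_*/6-7(q_1+q_2)\}.
\]
By \eqref{xstar}, \eqref{Y} holds with $\bar w=w$.

\emph{The case $W<1$.} Now $w>1/2$. Let $z=\min(e^{-x},4)$. By \eqref{hm2}, the
harmonic mean of $e^L$ over the sign of $h_2$ is at least
\[
we^x(1+q_2)\{1+(1-5q_2)z\|\xi-h_1\|^2\}.
\]
A second use of \eqref{hm2}, with $c=(1-5q_2)z\le4$, gives
\[
H\ge e^x(1+q_2)\{w+(1-w)z(1-16q_1-5q_2)\}.
\]
Put $g(x)=\log\{w+(1-w)z\}$. We have $ze^{-g(x)}\le4$ and
$4(1-w)(16q_1+5q_2)\le0.042$. Since $\log(1-\varepsilon)\ge-1.05\varepsilon$ for
$0\le\varepsilon\le0.042$,
\[
\log H\ge Y:=x+g(x)+0.999q_2-(1-w)(68q_1+21q_2).
\]
As $g(x)$ lies between $0$ and $-x$, the bound on $|Y|$ in \eqref{Y} holds with
$\bar w=1$. Next,
\[
e^{g(x)+g(-x)}\ge
\begin{cases}
1+2w(1-w)(\cosh x-1) & |x|\le\log4\\
w\{w+4(1-w)\}=1+(1-w)(3w-1) & |x|>\log4 .
\end{cases}
\]
Both expressions are at least $1+w(1-w)x_*$. Because $w(1-w)x_*\le1/4$,
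\[
g(x)+g(-x)\ge\tfrac45w(1-w)x_*\ge\tfrac25(1-w)x_* .
\]
The symmetry of $x$ and \eqref{xstar} give $Eg(x)\ge50(1-w)\tau t$. Hence
\[
EY\ge\{0.4995+(50-44.5)(1-w)\}\tau t,
\]
and \eqref{Y} holds.

\emph{Conclusion.} We have $e^{-z}\le1-z+2(\cosh z-1)$ for all real $z$. By
\eqref{Y} and the convexity of $\cosh$,
\[
Ee^{-\kappa Y}\le1-0.49\,\kappa\bar w\tau t+\bar w\,
E\left[\cosh\frac{7\kappa x}3+\cosh\{68\kappa(q_1+q_2)\}-2\right].
\]
Lemma \ref{lem}(a), with $\cK_2\le5\tau\le10$ and $\kappa<1/7500$, gives
$E\cosh(7\kappa x/3)-1\le28\kappa^2\tau$. Also
\[
E\cosh\{68\kappa(q_1+q_2)\}-1\le68^2\kappa^2\cdot0.002\,\tau t\le\kappa^2\tau .
\]
Therefore $Ee^{-\kappa L}\le1-\kappa\bar w\tau(0.49t-29\kappa)$. This is less
than $1$ because $\kappa\le t/60$, and \eqref{goal} follows.

\medskip\noindent
\emph{Part (ii).} Take $K=1$ in Proposition \ref{prop}. Choose absolute
constants $M_0$ and $c_0$ such that
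\[
c_0+M_0^{-1/2}\le\min\left(\epsilon_1,\frac1{4B_1}\right),\qquad
c_0\le\min\left(\frac1{7625},\frac1{60M_0}\right).
\]
Under \eqref{uniform} we have $\rho\le t\le c_0$, and so
\[
\Psi_0(\xi)\ge w\{t/2+(1-w)(1-3t)\}\ge w(1-w+t)/2 .
\]
If $M\ge M_0$, which includes $\alpha=1$, Proposition \ref{prop} gives
$\Psi(\xi)\ge w(1-w+t)/4>0$, and \eqref{riskdiff} applies. If $M<M_0$, then
$1-\alpha=N/M>1/M_0$. Since $125(N+60)\le7625N$, condition \eqref{uniform}
implies \eqref{explicit}, and part (i) applies. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

In both parts $\rho\le2K^2t$ and $\Delta+M^{-1/2}\le K/N_0+\sqrt{2/N_0}$. By
Proposition \ref{prop}, $\sup_\xi|\Psi-\Psi_0|/w\to0$ as $N_0\to\infty$,
uniformly over all the cases in the theorem. From \eqref{Psi0},
\begin{equation}\label{endpoints}
\Psi_0(\xi)/w\ge w(t-\rho/2)+(1-w)\{1+t-(\rho+2)t_{\max}\},
\end{equation}
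with equality when $\xi$ lies on a coordinate axis for which $t_i=t_{\max}$.

\emph{Part (i).} We have $t-\rho/2\ge\epsilon/2$ and
\[
1+t-(\rho+2)t_{\max}\ge\max\{\epsilon t_{\max},\,1-(2K+2)t_{\max}\}
\ge\frac\epsilon{2K+3}.
\]
Thus $\Psi_0\ge w\epsilon/(2K+3)$. For large $N_0$, $\Psi$ is positive
everywhere, and \eqref{riskdiff} gives the result.

\emph{Part (ii).} If $\rho\ge2t+\epsilon$, let $\xi^\circ=0$, so that
$\Psi_0(\xi^\circ)\le-\epsilon/2$. Otherwise
$\rho+2\ge(1+t)/t_{\max}+\epsilon$. Then $t_{\max}\ge1/(K+2)$, and the braces in
\eqref{endpoints} are at most $-\epsilon/(K+2)$. In this case take $\xi^\circ$
on an axis that gives equality in \eqref{endpoints}, with
$w=\epsilon/\{4K(K+2)\}$. In both cases $\Psi_0(\xi^\circ)\le-c$ and
$\|\xi^\circ\|\le1/c$ for some $c=c(K,\epsilon)>0$.

Choose $\psi$ so that $\xi_\psi=(N+\omega m)^{1/2}\xi^\circ$. The normal vector
in \eqref{law} has mean square norm at most $k\le N/N_0$. Hence
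$\|\xi-\xi^\circ\|\to0$ in probability, uniformly, as $N_0\to\infty$. The
function $\Psi_0$ is bounded and Lipschitz, with constants depending only on
$K$. So $E_\psi[\Psi(\xi)]\le-c/2$ for large $N_0$, and \eqref{riskdiff} is
negative. \qed

\subsection{Proof of Theorem \ref{thm:adm}}\label{app:adm}

Here $\lesssim$ hides constants that may depend on the model, the prior and
$\alpha$, but not on the data or on the index $j$ below. Write
$\hat p=\hat p_\alpha$. Its risk is bounded, by \eqref{ratio} and
\eqref{tilted} if $\alpha<1$ and by \eqref{Psi1} if $\alpha=1$.

Let $\Pi$ be the measure \eqref{prior} on $(\psi,\lambda)$, and let
$\zeta=(\log\eta,\log\lambda)$. Since $a=-1$ and $b>-1$,
\begin{equation}\label{growth}
\Pi(\|\zeta\|\le R)\lesssim R^2\qquad(R\ge1).
\end{equation}
For $j\ge2$ define
\[
F_j(\zeta)=\left(1-\frac{\log\max(1,\|\zeta\|)}{\log j}\right)_+ ,
\]
and let $\Pi_j$ be the finite measure $F_j^2\,\Pi$. We shall prove that
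\begin{equation}\label{blyth}
\sup_{\check p}\int\{R_\alpha(\hat p,\psi)-R_\alpha(\check p,\psi)\}\,d\Pi_j
\lesssim\frac1{\log j},
\end{equation}
where the supremum is over all predictive densities.

This implies admissibility. Suppose that some density dominates $\hat p$. It
differs from $\hat p$ on a set of positive Lebesgue measure. By the strict
convexity of $f_\alpha$, the average $\check p$ of the two has smaller risk than
$\hat p$ at every $\psi$. Since $F_j=1$ on $\{\|\zeta\|\le1\}$, the integral in
\eqref{blyth} is then bounded away from zero, a contradiction.

\medskip\noindent
\emph{Step 1: localization.} Consider the measure
\[
dP=p(y|\psi)\,p(\tilde y|\psi)^\omega\,\hat p(\tilde y|y)^{1-\omega}
\,dy\,d\tilde y\,d\Pi .
\]
By H\"older's inequality its $(\psi,\lambda)$-marginal is at most $\Pi$. By
\eqref{bayes}, its $y$-marginal has a finite density, and the conditional
density of $\tilde y$ given $y$ is $\hat p$. Write $E_y$ and $\|\cdot\|_q$ for
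the conditional mean and $L^q$ norm given $y$.

Let $\hat\zeta=(-\log s,-\varphi(\xi^{(0)}))$ and $W=\|\xi\|^2$. From
\eqref{pivots},
\begin{align*}
\log\eta+\log s&=\log\Gamma-\log(1+\lambda W)-T,\\
\log\lambda+\varphi(\xi^{(0)})&=\log B+\log(1+\lambda W)
+\varphi(\xi^{(0)})-\varphi(\xi),
\end{align*}
and $1\le1+\lambda W\le1/(1-B)$. Given $(y,\tilde y)$, the variables $B$ and
$\Gamma$ have fixed beta and chi-square laws. If $\omega=0$, then $T=0$ and
$\xi=\xi^{(0)}$. If $\omega>0$, then
$|\varphi(\xi)-\varphi(\xi^{(0)})|\le T+\|\Lambda\|$, and by \eqref{ratio} the
conditional density of $u$ given $y$ is at most $cf$. Consequently
\begin{equation}\label{local}
\sup_yE_y\|\zeta-\hat\zeta\|^q<\infty\qquad\text{for every }q\ge1 .
\end{equation}
Markov's inequality gives $R_0$ such that $\|\zeta-\hat\zeta\|\le R_0$ with
conditional probability at least $1/2$ for all $y$. By \eqref{growth},
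\begin{equation}\label{growth2}
P(\|\hat\zeta\|\le R)\le2\,\Pi(\|\zeta\|\le R+R_0)\lesssim R^2\qquad(R\ge1).
\end{equation}

\medskip\noindent
\emph{Step 2: a quadratic bound.} Write $F=F_j(\zeta)$ and $\bar F=E_yF$. We
claim that, for some finite $q\ge2$ depending only on $\alpha$, the left side of
\eqref{blyth} is
\begin{equation}\label{quadratic}
\lesssim\int\|F-\bar F\|_q^2\,dP(y).
\end{equation}

Let $0<\omega<1$. The integral in \eqref{blyth} is
\[
\frac1{\omega(1-\omega)}\int
E_y\left[F^2\{(\check p/\hat p)^{1-\omega}-1\}\right]dP(y).
\]
Since $E_y[\check p/\hat p]=1$, H\"older's inequality bounds the integrand by
$\|F\|_q^2-\bar F^2$ with $q=2/\omega$. For $q\ge2$ we have
\[
\|F\|_q^2\le\bar F^2+(q-1)\|F-\bar F\|_q^2 .
\]
This inequality is known (Rio, 2009). It holds because
$z\mapsto\|\bar F+z(F-\bar F)\|_q^2$ has zero derivative at $0$ and second
derivative at most $2(q-1)\|F-\bar F\|_q^2$. Thus \eqref{quadratic} follows. For
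$\omega=1$, use $\log z\le2(z^{1/2}-1)$ and argue in the same way with $q=4$.

Let $\omega=0$. By \eqref{plugin}, the variables
\[
Y_1=\eta\hat\sigma^2-1,\qquad Y_2=\eta\hat\sigma(\theta-\hat\theta)
\]
have conditional mean zero. We check that $Y_1$, $Y_2$ and $D_1(\hat p,\psi)$
have conditional second moments bounded in $y$. First,
$1/(1+\nu)\le N\hat\sigma^2/s\le1$ and $(1-B)\Gamma\le\eta s\le\Gamma$. This
controls all moments of $\eta\hat\sigma^2$ and of its logarithm. Second, given
$(y,\eta,\lambda)$, the vector $\eta^{1/2}(\theta-\hat\theta)$ is normal with
covariance at most $D$ and mean $\eta^{1/2}(\nu\tilde w-\lambda)C^{-1}v$. The
squared norm of this mean is
\[
\lesssim\eta sW(\tilde w^2+\lambda^2)\le\eta s(1+\lambda W)=\Gamma .
\]
Together with \eqref{D1}, these bounds give the required moments.

Put $z_i=E_y[F^2Y_i]/E_y[F^2]$. By \eqref{bayes}, the Bayes density for $\Pi_j$
is normal, with precision $(1+z_1)/\hat\sigma^2$ and mean
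$Q\{\hat\theta+\hat\sigma z_2/(1+z_1)\}$. Hence the supremum over $\check p$ of
$E_y[F^2\{D_1(\hat p,\psi)-D_1(\check p,\psi)\}]$ equals
\begin{equation}\label{gain}
\frac{E_y[F^2]}2\left[m\{z_1-\log(1+z_1)\}+\frac{\|z_2\|^2}{1+z_1}\right].
\end{equation}
Let $d=\|F-\bar F\|_4$. Then
$\|E_y[F^2Y_i]\|=\|E_y[(F^2-\bar F^2)Y_i]\|\lesssim d(\bar F+d)$. If $d/\bar F$
is below a small enough constant, then $\|z_i\|\lesssim d/\bar F$,
$|z_1|\le1/2$ and $E_y[F^2]\le2\bar F^2$. So \eqref{gain} is $\lesssim d^2$.
Otherwise $\|F\|_4\lesssim d$. Since the loss is nonnegative, the supremum is
then at most
\[
E_y[F^2D_1(\hat p,\psi)]\le\|F\|_4^2\,\|D_1(\hat p,\psi)\|_2\lesssim d^2 .
\]
This proves \eqref{quadratic} for $\omega=0$, with $q=4$.

\medskip\noindent
\emph{Step 3: the cutoff.} We have
$\|F-\bar F\|_q\le2\|F_j(\zeta)-F_j(\hat\zeta)\|_q$. Put
$R=\max(1,\|\hat\zeta\|)$ and $Z=\|\zeta-\hat\zeta\|$. If $Z\le R/2$, then
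$|F_j(\zeta)-F_j(\hat\zeta)|\le2Z/(R\log j)$, and the difference vanishes when
$R>2j$. If $Z>R/2$, the difference is at most $Z/\log j\le4Z^3/(R^2\log j)$. By
\eqref{local},
\[
\|F-\bar F\|_q^2\lesssim\frac{R^{-2}\,\mathbf 1(R\le2j)+R^{-4}}{(\log j)^2}.
\]
Summing over dyadic ranges of $R$ and using \eqref{growth2}, the $P$-integral of
the numerator is $\lesssim\log j$. With \eqref{quadratic} this proves
\eqref{blyth}. \qed

\end{document}
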